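# One Slow Leader Controls Every Connected Planar Formation with Generic Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distance-based gradient formation control when one agent, for example a flex node, has an additional velocity input. We consider any connected graph in the plane, rigid or not, with generic desired distances. It is shown that an arbitrarily small open-loop input makes the formation follow any continuous path of desired configurations from its initial one, within any tolerance, and converge exactly to the end of the path. Thus one agent controls the position, the orientation and all internal degrees of freedom, while all distance errors stay arbitrarily small. The same result is proved in 3-D, with generic distances, for rigid graphs with any number of flex node additions.

## I. Introduction

In distance-based formation control, each agent descends a potential that penalizes the errors in its distances to its neighbors [1], [2]. The graph is usually taken to be rigid, so that the distances fix the shape locally. Pham, Trinh and Ahn [3] attached a *flex node* to a rigid graph by a single edge and gave it an additional input. The flex node models a vehicle that guides the group. They studied convergence to the set of configurations with the desired distances. Their analysis does not say which of these configurations the guiding agent can produce.

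Existing methods for maneuvering such formations act on several agents. Garcia de Marina, Jayawardhana and Cao [4] translate and rotate a rigid formation through parameters placed on its edges, and a related technique handles a flexible formation of three agents [5]. The closest result to ours is due to Chen, Belabbas and Başar [6, Theorem 2.9]. In $\mathbb R^d$, a nondegenerate clique of $d+1$ agents with $d(d+1)$ inputs can move an exponentially stable rigid formation approximately to any position and orientation, with small deformation. Control through one particle is studied in [7], where that particle interacts singularly with all the others.

There is also related work on special linkages. A chain of trailers is controllable from its tractor [8]. The motions of an articulated arm led by its tip were described by Möbius transformations in [9], for a different metric from the one that arises here. These arguments use the serial structure of a chain.

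A general flexible formation has cycles and many internal degrees of freedom, and the gradient law restores none of these freedoms. The leader has only $d$ inputs. It cannot apply large forces to its neighbors if the distances are to be kept. We ask how much of the formation it can control under this restriction.

The contributions are as follows. In the plane, for every connected graph, every choice of leader and generic desired distances, the only obstruction is topological. The configurations reachable with arbitrarily small input and distance errors are exactly those in the same connected component of the desired set, and every path in that component can be followed (Theorem IV.1). In 3-D, we prove the same statement for rigid graphs with flex node additions. General graphs in 3-D are not covered.

The main step is to verify a Lie algebra rank condition at every desired configuration. We reduce it to a linear test at the shapes that the formation can keep while being towed. We then verify the test by changing the edge lengths while fixing the edge directions. This operation is the classical parallel redrawing of a framework [10].

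Section II states the problem and introduces a slow model. Section III proves the rank condition for that model. Section IV returns to the gradient law and proves the main theorem. Section V gives examples, and Section VI concludes. Two lemmas are proved in the appendices.

## II. Preliminaries

### A. Graph and desired configurations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ agents. Agent $i$ has position $p_i\in\mathbb R^d$, where $d=2$ or $3$. Write $p=(p_1,\dots,p_n)$, $z_{ij}=p_i-p_j$ and $\bar p=\frac1n\sum_ip_i$. A configuration is *centered* if $\bar p=0$. The rigidity matrix $R(p)$ is defined by
$$
(R(p)Y)_{ij}=z_{ij}\cdot(Y_i-Y_j),\qquad ij\in\mathcal E .
$$
The graph is *rigid* if, for generic $p$, the kernel of $R(p)$ contains only infinitesimal rigid motions. A *flex node addition* joins a new node to one existing node.

Given desired distances $\bar d_{ij}$, put $e_{ij}=\|z_{ij}\|^2-\bar d_{ij}^2$ and
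$$
\mathcal Q_C=\{p: e_{ij}=0\text{ for all }ij\in\mathcal E\}.
$$
Fix a leader $f\in\mathcal V$. It may be a flex node or any other agent.

A statement holds for *generic distances* if it holds whenever $\bar d_{ij}=\|p_i^*-p_j^*\|$ with $p^*$ outside the zero set of some nonzero polynomial. The polynomial depends only on $\mathcal G$, $f$ and $d$. Only the distances are restricted: our statements cover every configuration in $\mathcal Q_C$.

We use standard facts on the dimension and stratification of semialgebraic sets, and the semialgebraic Sard theorem [11]. Let $r$ be the maximal rank of $R$. Choose a spanning subgraph $\mathcal G_0$ with $r$ edges whose rows are independent at some configuration. It is connected, since otherwise translating one component would give a generic infinitesimal motion of $\mathcal G_0$ that is not one of $\mathcal G$. Let $\ell(p)\in\mathbb R^r$ list its squared edge lengths. The image of $\ell$ has interior points. Hence generic distances avoid any given semialgebraic subset of $\mathbb R^r$ of dimension less than $r$.

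**Lemma II.1.** *For generic distances, $R$ has rank $r$ near $\mathcal Q_C$, and $\mathcal Q_C$ has finitely many connected components. Each component $\mathcal Z$ is an analytic manifold, compact modulo translations, with $T_p\mathcal Z=\ker R(p)$. It is also a component of the desired set of $\mathcal G_0$.*

*Proof.* By Sard's theorem, the desired value of $\ell$ is regular. Its level set is therefore an analytic manifold. It is algebraic, so it has finitely many components, and it is compact modulo translations because $\mathcal G_0$ is connected. Near this level set, the rows belonging to $\mathcal G_0$ span the row space of $R$. The remaining edge lengths are thus constant on each of its components. ∎

### B. The control law and the guidance problem

**Assumption II.1.** Each edge has a potential $\phi_{ij}$ that is analytic near $0$, with $\phi_{ij}(0)=0$ and $\phi_{ij}(x)>0$ for small $x\ne0$.

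This includes all potentials allowed in [3]. Let $V=\frac12\sum_{ij\in\mathcal E}\phi_{ij}(e_{ij})$, and let $\delta_f\in\mathbb R^n$ be the indicator vector of the leader. The dynamics are
$$
\dot p=-\nabla V(p)+\delta_f\otimes v(t),\qquad 
\nabla_{p_i}V=\sum_{j\in\mathcal N_i}\phi_{ij}'(e_{ij})z_{ij},\tag{1}
$$
where $\mathcal N_i$ is the neighbor set of $i$. All agents other than $f$ run the unmodified gradient law.

**Problem II.1.** Starting from a point of $\mathcal Q_C$, determine the configurations to which (1) can be made to converge while the input and all distance errors remain arbitrarily small.

### C. The slow model

From now on, $\mathcal Z$ is a component as in Lemma II.1. Let $\Pi(p)$ be the orthogonal projection onto $\ker R(p)$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$. Since $\nabla V$ lies in the row space of $R$, we have $\Pi\nabla V=0$. Section IV shows that slow motions of (1) are governed by
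$$
\dot p=\sum_{k=1}^d u_kX_k(p),\qquad X_k(p)=\Pi(p)(\delta_f\otimes\mathbf e_k),\qquad p\in\mathcal Z.\tag{2}
$$
Mechanically, (2) describes a bar linkage dragged by one joint, with equal viscous friction at all joints.

Let $\mathcal L(p)$ be the span at $p$ of the $X_k$ and their iterated Lie brackets. The *rank condition* at $p$ is $\mathcal L(p)=T_p\mathcal Z$. We use three classical results [12, Chs. 2 and 3].

- **Hermann–Nagano.** The orbits of a family of analytic vector fields are immersed manifolds. The tangent space of an orbit at each of its points is the value there of the Lie algebra generated by the family.
- **Chow–Rashevskii.** If the rank condition holds on a connected open set, piecewise constant controls join any two of its points within that set.
- **Krener.** If the rank condition holds near $q$ and $m=\dim\mathcal Z$, then some map $(t_1,\dots,t_m)\mapsto e^{t_mX_{k_m}}\cdots e^{t_1X_{k_1}}q$ has rank $m$ at arbitrarily small positive times.

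## III. Controllability Analysis at Towed Equilibria

By Lemma II.1, replacing $\mathcal G$ with $\mathcal G_0$ does not change (2). In this section we therefore assume $|\mathcal E|=r$.

### A. Hessian of the height function

Let $h_k(p)=\mathbf e_k\cdot(p_f-\bar p)$ and $T_k=\frac1n\mathbf 1\otimes\mathbf e_k$. Then
$$
X_k=T_k+\operatorname{grad}h_k,\tag{3}
$$
where the gradient is taken on $\mathcal Z$. We call $\mathbf e_d$ *vertical* and $h=h_d$ the *height*. A *towed equilibrium* is a critical point of $h$ on $\mathcal Z$. At such a point, a vertical input only translates the formation.

At a towed equilibrium $p$, define
$$
K=\Big\{Y\in\ker R(p):\sum_iY_i=0\Big\}.
$$
Let $H:K\to K$ be the symmetric operator representing the Hessian of $h|_{\mathcal Z}$. For $k<d$, let $b_k=\operatorname{grad}h_k(p)\in K$, so that $\langle b_k,Y\rangle=\mathbf e_k\cdot Y_f$ on $K$. Finally, put
$$
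\mathcal C(p)=\operatorname{span}\{H^jb_k: j\ge1,\ k<d\}.
$$

**Lemma III.1.**

*(a) If the rank condition holds at every towed equilibrium in $\mathcal Z$, it holds everywhere on $\mathcal Z$.*

*(b) At a towed equilibrium, $\mathcal C(p)\subset\mathcal L(p)$. If every $b_k$ lies in $\mathcal C(p)$, then $\mathcal L(p)$ also contains all translations.*

*Proof.* (a) The set where the rank condition fails is closed and invariant under translations. By the Hermann–Nagano theorem, it is invariant under the flow of $X_d$. If it is nonempty, $h$ attains a maximum on it. At a maximizer, $0=X_dh=\|\operatorname{grad}h\|^2$. So the set contains a towed equilibrium.

(b) All the fields are translation invariant, so a bracket with $X_d$ equals the bracket with $\operatorname{grad}h$. This field vanishes at $p$. Its linearization is $H$ on $K$ and zero on translations. Hence
$$
(\operatorname{ad}_{X_d}^jX_k)(p)=(-H)^jb_k,\qquad j\ge1,\ k<d.
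$$
The last claim follows from $X_d(p)=T_d$ and $X_k(p)=T_k+b_k$. ∎

Towed equilibria are characterized by multipliers $\lambda_{ij}=\lambda_{ji}$ such that
$$
\sum_{j\in\mathcal N_i}\lambda_{ij}z_{ij}=\Big((\delta_f)_i-\frac1n\Big)\mathbf e_d\qquad\text{for all }i.\tag{4}
$$
A curve in $\mathcal Z$ with velocity $Y$ and acceleration $A$ satisfies $z_{ij}\cdot(A_i-A_j)=-\|Y_i-Y_j\|^2$. Combining this with (4) gives
$$
\langle Y,HY\rangle=-\sum_{ij\in\mathcal E}\lambda_{ij}\|Y_i-Y_j\|^2.\tag{5}
$$

### B. Connected graphs in the plane

Let $d=2$ and $b=b_1$. We now let the desired distances vary. Let $\mathcal T$ be the semialgebraic set of centered configurations at which $R$ has rank $r$ and (4) is solvable. Each point of $\mathcal T$ is a towed equilibrium for its own edge lengths.

**Lemma III.2.** *The set $\ell(\{p\in\mathcal T:\det H=0\})$ has dimension less than $r$.*

*Proof.* See Appendix A. ∎

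A vector $b$ is *cyclic* for $H$ if $b,Hb,H^2b,\dots$ span the space. For symmetric $H$, this means that no eigenvector is orthogonal to $b$.

**Lemma III.3.** *Let $w_1,\dots,w_m$ be nonzero vectors in a Euclidean space $K$, and let $c_1,\dots,c_m\in\mathbb R$. For $P\in K$ with all $\langle w_j,P\rangle\neq0$, define*
$$
H(P)=\sum_j\frac{c_j\,w_jw_j^T}{\langle w_j,P\rangle},\qquad b=\sum_jc_jw_j.\tag{6}
$$
*If $\det H(P)$ is not identically zero, then $b$ is cyclic for $H(P)$ for all $P$ outside a proper algebraic subset.*

*Proof.* See Appendix B. ∎

**Theorem III.1.** *Let $d=2$. For every connected graph, every leader and generic distances, the slow model (2) satisfies the rank condition at every point of $\mathcal Q_C$.*

*Proof.* Let $\mathcal T_1=\{p\in\mathcal T:\det H\neq0\}$. By the implicit function theorem, $\mathcal T_1$ is an $r$-dimensional manifold on which $\ell$ is a local diffeomorphism. We show that $b$ is cyclic on a dense subset of $\mathcal T_1$.

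Fix $p\in\mathcal T_1$, with its space $K$ and multipliers $\lambda_{ij}$. Let $J$ be the counterclockwise rotation by $90^\circ$, acting on each agent. Put
$$
\hat z_{ij}=z_{ij}/\|z_{ij}\|,\qquad c_{ij}=-\lambda_{ij}\|z_{ij}\|.
$$
For $Y\in K$, the vector $Y_i-Y_j$ is perpendicular to $z_{ij}$. Hence there is $w_{ij}\in K$ with
$$
Y_i-Y_j=\langle w_{ij},Y\rangle J\hat z_{ij}\qquad\text{for all }Y\in K.\tag{7}
$$
The infinitesimal rotation $P_0=Jp$ belongs to $K$, and $\langle w_{ij},P_0\rangle=\|z_{ij}\|>0$.

For $P\in K$ near $P_0$, consider the centered configuration $q=J^{-1}P$. By (7),
$$
q_i-q_j=\langle w_{ij},P\rangle\hat z_{ij}.
$$
Thus $q$ has the same edge directions as $p$. It therefore has the same rank of $R$, the same space $K$ and the same vector $b$. It satisfies (4) with multipliers $-c_{ij}/\langle w_{ij},P\rangle$, so $q\in\mathcal T$. By (5) and (7), its Hessian is
$$
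H(P)=\sum_{ij\in\mathcal E}\frac{c_{ij}\,w_{ij}w_{ij}^T}{\langle w_{ij},P\rangle}.
$$
Moreover, for $Y\in K$, equation (4) gives
$$
\sum_{ij\in\mathcal E}c_{ij}\langle w_{ij},Y\rangle
=-\sum_{ij\in\mathcal E}\lambda_{ij}Jz_{ij}\cdot(Y_i-Y_j)
=-J\mathbf e_2\cdot Y_f=\mathbf e_1\cdot Y_f .
$$
So $b=\sum c_{ij}w_{ij}$, and the pair $(H(P),b)$ has the form (6). Since $\det H(P_0)\ne0$, Lemma III.3 gives points of $\mathcal T_1$ arbitrarily close to $p$ at which $b$ is cyclic.

The noncyclic points thus form a semialgebraic subset of $\mathcal T_1$ with empty interior. This subset and its image under $\ell$ have dimension less than $r$. Together with Lemma III.2, this shows that for generic distances every towed equilibrium has $H$ invertible and $b$ cyclic. Then $\mathcal C(p)=K$. Since $T_p\mathcal Z$ is the sum of $K$ and the translations, Lemma III.1 completes the proof. ∎

### C. Rigid graphs with flex node additions in 3-D

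**Theorem III.2.** *Let $d=3$, and let $\mathcal G$ be obtained from a rigid graph by successive flex node additions. Trees are included. For every leader and generic distances, (2) satisfies the rank condition at every point of $\mathcal Q_C$.*

*Proof.* Call the rigid graph the *core* if it has at least three nodes. Otherwise $\mathcal G$ is a tree and has no core. The *pieces* of $\mathcal G$ are the core and the individual edges outside it. Let $\nu$ be their number.

For a piece $B$, let $p^B$ be the centered configuration that keeps the edge vectors of $B$ and collapses every other piece to a point. A centered configuration decomposes as $p=\sum_Bp^B$, and the pieces can be rotated independently. Where $R$ has rank $r$,
$$
K=\Big\{\sum_B\omega_B\times p^B:\ \omega_B\in\mathbb R^3\Big\},\qquad h=\sum_B\mathbf e_3\cdot p_f^B .\tag{8}
$$
Consequently, $p$ is a towed equilibrium exactly when $p_f^B=\alpha_B\mathbf e_3$ for every $B$ and some scalars $\alpha_B$. These conditions define a linear space $\mathcal W$ of centered configurations, of dimension $3(n-1)-2\nu$. This dimension is $r+1$ if there is a core and $r$ otherwise.

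Put $\xi_B=\omega_B\times\mathbf e_3$. Differentiating the rotations of the pieces gives
$$
\langle Y,HY\rangle=-\sum_B\alpha_B\|\xi_B\|^2,\qquad
\langle b_k,Y\rangle=\sum_B\alpha_B\xi_{B,k}\quad(k=1,2).\tag{9}
$$
The $2\nu$ functionals $\xi_{B,k}$ are independent. Their common kernel is spanned by the spin $S=\mathbf e_3\times p$, which is zero for a tree. Let $K'=K\cap S^\perp$. It has dimension $2\nu$ and contains $b_1$, $b_2$ and $\mathcal C(p)$.

*Step 1: $\mathcal C(p)=K'$ for generic distances.* Formulas (8) and (9) define $K$, $H$ and $b_k$ rationally on the subset of $\mathcal W$ where the core is not collinear and the other edges are nonzero. We find one point of this subset with $\dim\mathcal C(p)=2\nu$.

Take $p$ in the plane spanned by $\mathbf e_1$ and $\mathbf e_3$, with all $\alpha_B\neq0$. Reflection in this plane splits $K'$ orthogonally as $K_1'\oplus K_2'$. The functionals $\xi_{B,k}$ are represented by a basis $(w_{B,k})_B$ of $K_k'$. Replace $p$ by $\sum_Bt_Bp^B$, with all $t_B\ne0$. The spaces $K_k'$ are unchanged, and
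$$
-H|_{K_k'}=\sum_B\frac{\alpha_Bw_{B,k}w_{B,k}^T}{t_B},\qquad b_k=\sum_B\alpha_Bw_{B,k}.
$$
Apply Lemma III.3 in each $K'_k$, with coordinates $t_B=\langle w_{B,k},P\rangle$. For generic $(t_B)$ we obtain $\mathcal C=K'$.

The towed equilibria with $\mathcal C(p)\ne K'$ therefore lie in a proper algebraic subset of $\mathcal W$. If there is a core, they form a union of circles under rotation about the vertical axis, and $\ell$ is constant on each circle. With or without a core, their image under $\ell$ has dimension less than $r$. Generic distances avoid it.

*Step 2: the spin.* By Lemma III.1(b), $\mathcal L(p)$ contains $K'$ and the translations. It remains to show $S\in\mathcal L(p)$.

Regard $A\in\mathfrak{se}(3)$ as a vector field on $\mathcal Z$. By Euclidean equivariance, $[A,X_k]$ is a constant linear combination of $X_1,X_2,X_3$. Adjoining $A$ to their Lie algebra thus adds only multiples of $A$. If $A(p)\in\mathcal L(p)$, the Hermann–Nagano theorem shows that the orbit through $p$ does not gain dimension. Hence $A$ is tangent to that orbit.

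It follows that $\{A:A(p)\in\mathcal L(p)\}$ is a subalgebra of $\mathfrak{se}(3)$. It contains the translations and has codimension at most one. Since $\mathfrak{so}(3)$ has no two-dimensional subalgebra, it is all of $\mathfrak{se}(3)$. Thus $S\in\mathcal L(p)$, and Lemma III.1(a) applies. ∎

## IV. Formation with One Agent Moving as a Slow Leader

We now return to (1). Reduction to a manifold of equilibria under slow forcing is a standard idea; see [13]. We give a direct energy estimate, which also covers potentials with $\phi_{ij}''(0)=0$.

**Theorem IV.1.** *Let $\mathcal G$ be any connected graph with $d=2$, or a rigid graph with successive flex node additions with $d=3$. Fix any leader, let the distances be generic, and let Assumption II.1 hold.*

*For every continuous path $\gamma:[0,1]\to\mathcal Q_C$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. Whenever $\|p(0)-\gamma(0)\|\le\delta$, there is a piecewise constant input $v$, vanishing after a finite time, such that the solution of (1) satisfies:*

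1. *$\|v(t)\|\le\varepsilon$ and $|e_{ij}(t)|\le\varepsilon$ for all edges and all $t\ge0$;*
2. *$\|p(t)-\gamma(s(t))\|\le\varepsilon$ for all $t\geq 0$, for some continuous nondecreasing surjection $s:[0,\infty)\to[0,1]$;*
3. *$p(t)\to\gamma(1)$ as $t\to\infty$.*

*Conversely, for sufficiently small $\varepsilon$, a solution that starts in $\mathcal Q_C$ and keeps all $|e_{ij}|\le\varepsilon$ cannot converge to another component of $\mathcal Q_C$.*

*Proof.* Let $\mathcal Z$ be the component containing $\gamma$, and let $m=\dim\mathcal Z$. By Theorems III.1 and III.2, the rank condition holds on $\mathcal Z$.

*Step 1: controls for the slow model.* Divide $\gamma$ into finitely many arcs, each contained in a connected open subset of $\mathcal Z$ of diameter less than $\varepsilon/2$. By the Chow–Rashevskii theorem, (2) can be steered between the endpoints of each arc within the corresponding subset.

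At $\gamma(1)$, append the $m$ short motions from Krener's theorem, with durations $t_j+a_j$. Then append the reverse of these motions, with the fixed durations $t_j$. Pad with zero control up to a common time $T$.

This gives uniformly bounded controls $u_a$ and trajectories $q_a$ of (2), indexed by $a$ in a small closed ball $\mathcal B\subset\mathbb R^m$ about $0$. The endpoint map $F(a)=q_a(T)$ has $F(0)=\gamma(1)$ and is a diffeomorphism near $0$. After shrinking $\mathcal B$, it is a diffeomorphism on a neighborhood of $\mathcal B$, and every $q_a$ follows $\gamma$ within $\varepsilon/2$.

*Step 2: slowing down.* Choose a tube of constant radius about $\mathcal Z$ with the following properties: $V$ is analytic on it and positive off $\mathcal Z$, the rank of $R$ is constant, and the nearest-point projection $\pi$ onto $\mathcal Z$ is smooth. Such a tube exists by compactness modulo translations.

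For small $\eta>0$, apply $v(t)=\eta u_a(\eta t)$ on $[0,T/\eta]$, and $v=0$ afterwards. Choose $\delta\le\eta$ so small that $V(p(0))\le\eta$. Below, $C$ denotes constants independent of $a$, $\eta$ and $p(0)$. From
$$
\dot V\le-\tfrac12\|\nabla V\|^2+\tfrac12\|v\|^2
$$
and the Cauchy–Schwarz inequality, we obtain
$$
V(p(t))\le C\eta,\qquad\int_0^{T/\eta}\|\nabla V\|^2dt\le C\eta,\qquad
\int_0^{T/\eta}\big(\|\nabla V\|+\|v\|\big)dt\le C.\tag{10}
$$
The first bound keeps the solution in the tube. It also gives $\operatorname{dist}(p(t),\mathcal Z)\le\rho(\eta)$ for all $t$, where $\rho(\eta)\to0$ as $\eta\to0$.

The smooth maps $D\pi$ and $\Pi$ agree on $\mathcal Z$, and $\Pi\nabla V=0$ throughout the tube. Hence $\zeta=\pi(p)$ satisfies
$$
\big\|\dot\zeta-\Pi(\zeta)(\delta_f\otimes v)\big\|\le C\rho(\eta)\big(\|\nabla V\|+\|v\|\big).
$$
By (10) and Gronwall's inequality,
$$
\sup_{0\le t\le T/\eta}\|p(t)-q_a(\eta t)\|\le C\big(\eta+\rho(\eta)\big).\tag{11}
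$$

*Step 3: convergence.* The Łojasiewicz inequality [14], with compactness modulo translations, gives $\|\nabla V\|\ge cV^{1-\theta}$ near $\mathcal Z$ for some $c>0$ and $\theta\in(0,\frac12]$. For $t\ge T/\eta$ it implies
$$
\dot V\le-c^2V^{2-2\theta},\qquad
\int_t^\infty\|\dot p\|\,dt'\le\frac{V(p(t))^\theta}{c\theta}.\tag{12}
$$
Thus $p(t)$ converges to a point $F_\eta(a)\in\mathcal Z$. The convergence is uniform in $a$, so $F_\eta$ is continuous. By (10)–(12), $F_\eta\to F$ as $\eta\to0$, uniformly in $a$ and $p(0)$. The same bounds give claims 1 and 2 for every $a\in\mathcal B$ when $\eta$ is small.

*Step 4: reaching the endpoint exactly.* For small $\eta$, the continuous map $a\mapsto a-F^{-1}(F_\eta(a))$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There $F_\eta(a)=F(0)=\gamma(1)$, which is claim 3.

For the converse, choose disjoint tubes about the finitely many components of $\mathcal Q_C$. Since $\mathcal G$ is connected, the sets $\{p:\max|e_{ij}|\le\varepsilon\}$ are compact modulo translations. They decrease to $\mathcal Q_C$, so for small $\varepsilon$ they lie in the union of the tubes. A continuous trajectory in such a set cannot change tubes. ∎

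**Remark IV.1.** Components of $\mathcal Q_C$ are path connected, so Theorem IV.1 solves Problem II.1 under its hypotheses. It also applies, after a waiting period, to any initial state whose unforced solution converges to a point of $\mathcal Q_C$. The exceptional set of distances does not depend on the potentials.

## V. Examples

### A. Flex nodes attached to the leader

Let $\mathcal G$ be a planar star with center $f$, and write $p_j=p_f+\bar d_j(\cos\theta_j,\sin\theta_j)$. In (2), the leader's velocity $(w_1,w_2)$ is an invertible linear function of $u$, and each other agent moves along its own edge. Hence
$$
\dot\theta_j=\frac{w_1\sin\theta_j-w_2\cos\theta_j}{\bar d_j}.
$$
The towed equilibria are $\theta_j=\pm\pi/2$. At unit towing speed, the linearization is diagonal with entries $\pm1/\bar d_j$, and $w_1$ enters every equation. It is controllable at all towed equilibria exactly when the $\bar d_j$ are pairwise distinct.

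If two flex nodes have equal distances and equal potentials and start at the same point, they stay together in (1) under every input. The restriction on the distances therefore cannot be dropped from Theorem IV.1.

### B. Chains and rings in the plane

For generic distances, the desired set of a ring of $n$ agents has dimension $n$, and that of a chain has dimension $n+1$. By Theorem IV.1, the two inputs of any one agent control all these degrees of freedom.

Connelly, Demaine and Rote [15] proved that a noncrossing chain can be straightened, and a noncrossing ring made convex, by a motion that preserves edge lengths and creates no crossing. Being noncrossing is an open condition. For generic distances, one agent can therefore carry out this unfolding under (1), with no collisions and no crossing of edges.

## VI. Conclusion

For every connected planar graph with generic distances, one slow agent can lead a gradient formation along any continuous motion that the distances permit. The proof reduces the rank condition to towed equilibria, where parallel redrawing gives the Hessian the form (6). The same conclusion holds in 3-D for rigid graphs with flex node additions and generic distances.

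The inputs obtained here are open loop and depend on the model and the initial state. No bound on their duration is given. General graphs in 3-D remain open, because the correspondence between infinitesimal motions and parallel redrawings used in Theorem III.1 is special to the plane.

## References

[1] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, 2015.

[2] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[3] V. H. Pham, M. H. Trinh, and H.-S. Ahn, "Formation control of rigid graphs with a flex node addition," arXiv:1706.01197, 2017.

[4] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robot.*, vol. 32, 2016.

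[5] H. Garcia de Marina et al., "Controlling a triangular flexible formation of autonomous agents," arXiv:1704.00534, 2017.

[6] X. Chen, M.-A. Belabbas, and T. Başar, "Controlling and stabilizing a rigid formation using a few agents," arXiv:1704.06356, 2017.

[7] L. Mertz, V. Nersesyan, and M. Rissel, "Controllability and exponential mixing in singular interacting particle systems," arXiv:2607.08435, 2026.

[8] J.-P. Laumond, "Controllability of a multibody mobile robot," *IEEE Trans. Robot. Autom.*, vol. 9, 1993.

[9] J.-C. Hausmann, "Contrôle des bras articulés et transformations de Möbius," *Enseign. Math.*, vol. 51, 2005.

[10] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, 1996.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[12] V. Jurdjevic, *Geometric Control Theory*. Cambridge Univ. Press, 1997.

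[13] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[14] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 1984.

[15] R. Connelly, E. D. Demaine, and G. Rote, "Straightening polygonal arcs and convexifying polygonal cycles," *Discrete Comput. Geom.*, vol. 30, 2003.

[16] R. Connelly, S. J. Gortler, and L. Theran, "Affine rigidity and conics at infinity," *Int. Math. Res. Not.*, 2018.

## Appendix A: Proof of Lemma III.2

Suppose that the image has dimension $r$. Stratify $\{p\in\mathcal T:\det H=0\}$ into smooth manifolds. On one stratum $\mathcal S$, the map $\ell$ is a submersion at some point $p$. Thus $R(p)$ maps $T_p\mathcal S$ onto $\mathbb R^r$.

Let $\Omega$ be the symmetric matrix with $(\Omega a)_i=\sum_{j\in\mathcal N_i}\lambda_{ij}(a_i-a_j)$, and put $\bar\Omega=\Omega\otimes I_2$. Writing $p_i=(x_i,y_i)$, equation (4) becomes
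$$
\Omega x=0,\qquad\Omega y=\delta_f-\tfrac1n\mathbf 1.\tag{13}
$$
Take $Y\in K$ with $HY=0$. We show that $Y=0$, which contradicts $\det H=0$.

*Step 1: $\bar\Omega Y=0$.* By (5), $\bar\Omega Y$ is orthogonal to $K$. It is also orthogonal to translations. Hence $\bar\Omega Y=R^T\sigma$ for some $\sigma\in\mathbb R^r$.

The multipliers are smooth on $\mathcal S$, because $R$ has full row rank. Differentiating (4) along $W\in T_p\mathcal S$ gives $\bar\Omega W+R^T\dot\lambda=0$. Therefore
$$
\sigma^TRW=Y^T\bar\Omega W=-(RY)^T\dot\lambda=0.
$$
Since $RW$ ranges over $\mathbb R^r$, we get $\sigma=0$.

*Step 2: the vertical components.* Write $Y_i-Y_f=(a_i,c_i)$. Then $\Omega a=\Omega c=0$ and $a_f=c_f=0$. On every edge,
$$
(x_i-x_j)(a_i-a_j)+(y_i-y_j)(c_i-c_j)=0.\tag{14}
$$
We apply $\Omega$ to a quadratic expression, a device used for equilibrium stresses in [16]. For entrywise products,
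$$
(\Omega(xa))_i=x_i(\Omega a)_i+a_i(\Omega x)_i-\sum_{j\in\mathcal N_i}\lambda_{ij}(x_i-x_j)(a_i-a_j),
$$
and likewise for $yc$. Let $q=xa+yc$. By (13), (14) and $c_f=0$, we have $\Omega q=-c/n$. Hence
$$
0=q^T\Omega c=-\|c\|^2/n,
$$
so $c=0$.

*Step 3: the horizontal components.* By (14), $a_i\ne a_j$ can now occur only on vertical edges. These edges form a forest, since the rows of $R$ on a cycle of vertical edges are dependent. The equation $\Omega a=0$ says that the numbers $\lambda_{ij}(a_i-a_j)$ form a circulation. A circulation supported on a forest vanishes, so $\lambda_{ij}(a_i-a_j)=0$ on every edge.

Let $U=\{i:a_i\ne0\}$. Then $f\notin U$, and every edge leaving $U$ has $\lambda_{ij}=0$. Summing the second equation of (13) over $U$ gives $0=-|U|/n$. Thus $a=0$. So $Y$ is a translation, and $Y\in K$ forces $Y=0$. ∎

## Appendix B: Proof of Lemma III.3

Let $k=\dim K$. The determinant of $b,H(P)b,\dots,H(P)^{k-1}b$ is rational in $P$, so it suffices to find one $P$ at which $b$ is cyclic. We use induction on $k$.

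The identity $H(P)P=b$ and the hypothesis give $b\neq0$. This settles $k=1$. Let $k\ge2$. Rescaling the $w_j$ and merging parallel ones, with the corresponding changes of the $c_j$, leaves $H$ and $b$ unchanged. We may therefore assume that the $w_j$ are pairwise nonparallel unit vectors.

*Step 1: choice of a pole.* By the Cauchy–Binet formula,
$$
\det H(P)=\sum_I\det(w_j:j\in I)^2\prod_{j\in I}\frac{c_j}{\langle w_j,P\rangle},\tag{15}
$$
where $I$ runs over the index sets of bases of $K$. In lowest terms, the denominator of $\det H$ is a product of distinct forms $\langle w_j,P\rangle$. We claim that one of these forms has $\langle w_j,b\rangle\ne0$.

Suppose not, and fix $P$ with $\det H(P)\ne0$. The denominator is constant along the line $P+tb$, so $\det H(P+tb)$ is a polynomial in $t$. Every basis contains a vector that is not orthogonal to $b$. Hence each term of (15) tends to zero along this line as $t\to\infty$. The polynomial is then zero, which is a contradiction at $t=0$.

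After relabeling, $\langle w_1,b\rangle\neq0$ and $\det H$ has a pole along $K_1=w_1^\perp$.

*Step 2: restriction to the pole.* Let a bar denote orthogonal projection onto $K_1$. For $Q\in K_1$ with $\langle w_j,Q\rangle\neq0$ for all $j\ge2$, write
$$
H(Q+sw_1)=\frac{c_1}{s}w_1w_1^T+A(s),\tag{16}
$$
where $A$ is continuous at $s=0$. The compression of $A(0)$ to $K_1$ and the projection of $b$ are
$$
H_1(Q)=\sum_{j\ge2}\frac{c_j\,\bar w_j\bar w_j^T}{\langle\bar w_j,Q\rangle},\qquad
\bar b=\sum_{j\ge2}c_j\bar w_j .
$$
This pair again has the form (6). Moreover,
$$
\lim_{s\to0}s\det H(Q+sw_1)=c_1\det H_1(Q).
$$
Since there is a pole along $K_1$, this limit is not identically zero. Hence $c_1\ne0$, and by induction we can fix $Q$ such that $\bar b$ is cyclic for $H_1(Q)$.

*Step 3: cyclicity near the pole.* Suppose that $b$ is not cyclic for $H(Q+s_lw_1)$ along a sequence of nonzero $s_l\to0$. Choose unit eigenvectors $Y_l\perp b$ with eigenvalues $\mu_l$. After passing to a subsequence, $Y_l\to Y$ with $Y\perp b$, and one of two cases occurs.

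- *$|\mu_l|\to\infty$.* Projecting the eigenvalue equation onto $K_1$ and using (16) shows that $\mu_l\bar Y_l$ is bounded. Hence $Y=\pm w_1$. This contradicts $\langle w_1,b\rangle\ne0$.
- *$\mu_l\to\mu\in\mathbb R$.* The $w_1$-component of the equation shows that $c_1\langle w_1,Y_l\rangle/s_l$ is bounded, so $Y\in K_1$. Projecting onto $K_1$ gives $H_1(Q)Y=\mu Y$. Since $Y\perp\bar b$, this contradicts the choice of $Q$.

Thus $b$ is cyclic for $H(Q+sw_1)$ for all small $s\ne0$. ∎
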